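# The limits of the tractable cases of the symmetric interval eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The largest eigenvalue of a symmetric interval matrix of order $n$ is NP-hard to compute. Hladík singled out three tractable cases, and we study how far they extend. The main case concerns narrow intervals around a center whose largest eigenvalue is simple and has a unit eigenvector without zero entries. Let $\kappa$ be the norm of the radius matrix, divided by the spectral gap and by the smallest modulus of an entry of this eigenvector. We show that the known closed formula is valid up to $\kappa=2$ in the limit of narrow intervals, and can fail for every $\kappa>2$. The exact value remains polynomially computable for $\kappa=O(\sqrt{\log n})$, and the exponent $1/2$ is optimal under the Satisfiability Hypothesis. For $\kappa\le n^\alpha$, with fixed $0<\alpha<1/2$, the threshold between polynomial and NP-hard approximation is $1/2-1/\pi$, in units of the squared norm of the radius divided by the gap. As for the other two cases, approximation with a small constant error is NP-hard even if the center has a single pair of negative entries and the radius is tridiagonal.

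**Keywords:** Interval matrix, Eigenvalue, Spectral gap, Approximation threshold, NP-hardness

**MSC:** 15A18, 65G40, 68Q17

## 1 Introduction

This paper deals with the largest eigenvalue of a symmetric matrix whose entries range over intervals. The problem is hard in general and easy in several special cases. We ask where these cases end.

We fix the notation first. Let $A^c$ (the center) and $\Delta$ (the radius) be symmetric matrices of order $n\ge2$, with $\Delta\ne0$ entrywise nonnegative. They define the symmetric interval matrix
$$\mathbf A^S:=\{A=A^T:\ |A-A^c|\le\Delta\}.$$
Absolute values and the relation $\le$ are entrywise, and $\preceq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean norm, $\rho$ for the spectral radius and $e$ for the vector of ones. The vector $x_S$ arises from $x$ by zeroing the entries outside $S$. For $z\in\{\pm1\}^n$, put $D_z:=\operatorname{diag}(z)$ and $A_z:=A^c+D_z\Delta D_z$. By Hertz [2], the largest eigenvalue occurring in $\mathbf A^S$ is
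$$\Lambda=\max_z\lambda_{\max}(A_z)=\max_{\|x\|=1}\big(x^TA^cx+|x|^T\Delta|x|\big).\tag{1}$$
Results on the smallest eigenvalue follow by negating $A^c$.

Computing $\Lambda$ is NP-hard [3, 4]. Hladík [1] introduced the mid+rad error, which is the absolute error divided by $\rho(A^c)+\rho(\Delta)$, and proved NP-hardness for the error $1/(16n^4)$. He also gave three tractable cases [1, Theorems 6.1–6.3]; see [5, 6] for later surveys.

- (a) The center has no negative off-diagonal entry.
- (b) The radius is diagonal.
- (c) The eigenvalue $\lambda_{\max}(A^c)$ is simple, its unit eigenvector $v$ has no zero entry, and the radius is "sufficiently small". In this case,
$$\Lambda=\lambda_{\max}(A_{\operatorname{sgn}v}).\tag{2}$$

Formulae like (2) go back to Deif [7], and the persistence of the signs of an eigenvector was studied in [8]. Narrow intervals in other problems are discussed in [9].

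Our main aim is to find how small the radius in (c) has to be. Let $\gamma$ be the gap between the two largest eigenvalues of $A^c$, and put
$$\theta:=\frac{\rho(\Delta)}{\gamma},\qquad \kappa:=\frac{\theta}{\min_i|v_i|}.$$
The table summarizes the results. Errors are in units of $\rho(\Delta)^2/\gamma$, and $0<\alpha<1/2$ is fixed.

| Range | Positive result | Negative result |
|---|---|---|
| $\kappa<2/(1+4\theta^2)$ | formula (2) holds | the constant 2 is best possible |
| $\kappa=O(\sqrt{\log n})$ | exact value in polynomial time | for $\kappa\le(\log n)^{1/2+\alpha}$, some constant error is unattainable in polynomial time, assuming SH |
| $\kappa\le n^\alpha$ | polynomial for each error $>1/2-1/\pi$ | NP-hard for each error $<1/2-1/\pi$ |

The hardness results hold even for $v=e/\sqrt n$. Section 5 gives one construction that limits both (a) and (b).

Standard perturbation theory [10] shows that an optimal $z$ differs from $\operatorname{sgn}v$ in at most $\kappa^2$ places. This leaves $n^{O(\kappa^2)}$ candidates, which is polynomial only for bounded $\kappa$. We need only $2^{O(\kappa^2)}$ of them. An adaptive search through sign vectors was used earlier for checking regularity [11].

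Our constant $1/2-1/\pi$ comes from Gaussian rounding, as in Nesterov [12], and from the hardness theorem of Briët, Regev and Saket [13]. The matrix cube theorem [14] also applies to interval matrices, but it loses a constant factor in the radius, which permits an error of first order in $\rho(\Delta)$.

**Assumptions.** Inputs are rational. Similarly to [1], we treat eigenvalues and eigenvectors of rational symmetric matrices as exactly computable in polynomial time. Each comparison below involves only a bounded number of eigenvalues, so it can also be carried out with algebraic numbers on a Turing machine.

The Satisfiability Hypothesis (SH) of Stearns and Hunt [15] asserts that for no $\eta>0$ can satisfiability of CNF formulae of length $N$ be decided in time $O(2^{N^{1-\eta}})$. It is used only in Theorem 4.4. We do not use the stronger Exponential Time Hypothesis, whose refutation has been announced; see [16].

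**Normalization.** In Sections 2–4 we assume $\gamma>0$. After a shift, a scaling and a change of signs of coordinates, we may suppose in the proofs that
$$A^c=-B,\qquad Bv=0,\qquad B\succeq P:=I-vv^T,\qquad v\ge0,\qquad \gamma=1,\qquad \rho(\Delta)=\theta .$$
Then $0\le\Lambda\le\theta$ by (1). We call every nonzero multiple of a maximizer $x$ in (1) *optimal*.

**Lemma 1.1.** *Let $x$ be optimal. Put $z^*_i:=-1$ if $x_i<0$, and $z^*_i:=1$ otherwise. Then*
$$(\Lambda I+B)x=D_{z^*}\Delta|x|,\qquad \|Px\|\le\big\|\Delta|x|\big\|\le\theta\|x\|.$$

*Proof.* We have $A_{z^*}\preceq\Lambda I$ and $x^TA_{z^*}x=\Lambda\|x\|^2$, so $A_{z^*}x=\Lambda x$. This is the equation. The estimate follows because $\Lambda I+B$ commutes with $P$ and its eigenvalues on $v^\perp$ are at least 1. □

## 2 Validity of the closed formula

**Theorem 2.1.** *If $v$ has no zero entry and $\kappa<2/(1+4\theta^2)$, then (2) holds.*

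*Proof.* The hypothesis says that $\mu:=\min_iv_i>\frac\theta2(1+4\theta^2)$. As $\mu\le1$, we have $\theta^2<1/2$. By Lemma 1.1, there is an optimal vector $x=v+w$ with $w\perp v$. It suffices to show $x\ge0$, so suppose that $S:=\{i:x_i<0\}$ is nonempty.

Write $\Delta|x|=b+c$, where $b:=(\Delta|x|)_S$, and put $\beta:=\|b+c\|$. Lemma 1.1 gives $\beta^2\le\theta^2(1+\|w\|^2)\le\theta^2(1+\beta^2)$. Since $b\perp c$, the Cauchy–Schwarz inequality yields
$$\tfrac12\|c\|+\theta\|b\|\le\frac\beta2\sqrt{1+4\theta^2}\le\frac\theta2\sqrt{\frac{1+4\theta^2}{1-\theta^2}}\le\frac\theta2(1+4\theta^2)<\mu.\tag{3}$$

Put $\tilde B:=\Lambda I+B$. Let $R$ be its inverse on $v^\perp$, extended by $Rv=0$. Then $\tilde Bx=c-b$ and $w=R(c-b)$. Define
$$u:=Rb,\qquad h:=u+x_S .$$
From $0\preceq R\preceq I$ we get $\rho(R-\frac12I)\le\frac12$. For $i\in S$ we have $c_i=0$, and therefore
$$h_i=v_i+(Rc)_i=v_i+\big((R-\tfrac12I)c\big)_i\ge\mu-\tfrac12\|c\|>0.$$
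Thus $0<h_i<u_i$ on $S$, while $h_i=u_i$ outside $S$. Hence $b\ne0$ and $\|h\|\le\|u\|\le\|b\|$.

Consider $y:=x+2u=|x|+2h$. We expand $y^T\Delta y$ around $|x|$ and $y^T\tilde By$ around $x$. Using $|x|^T\Delta|x|=x^T\tilde Bx$, $u^T\tilde Bu=b^Tu$ and $c^Th=c^Tu$, we obtain
$$y^T(\Delta-\tilde B)y=4\big(b^Th+h^T\Delta h\big)\ge4\|b\|\big(\mu-\tfrac12\|c\|-\theta\|b\|\big).$$
This is positive by (3). So $\lambda_{\max}(A^c+\Delta)>\Lambda$, a contradiction. □

**Theorem 2.2.** *For every $\kappa>2$ there are interval matrices of order 3 with this value of $\kappa$ and arbitrarily small $\theta$ for which (2) fails.*

*Proof.* For $0<t<1$ put
$$Q:=\frac12\begin{pmatrix}0&0&0\\0&1+t&t-1\\0&t-1&1+t\end{pmatrix},\qquad d:=\begin{pmatrix}0\\ \sqrt{1-t^2}\\ t\end{pmatrix}.$$
The eigenvalues of $Q$ are $0,t,1$, and $(Qd)_3\to-\frac12$ as $t\to0$. Fix $t$ with $1+\kappa(Qd)_3<0$.

For small $\mu>0$, let $v:=(\sqrt{1-2\mu^2},\mu,\mu)^T$, and let $V=I+O(\mu)$ be a rotation taking the first unit vector $e_1$ to $v$. Let $B$ be the pseudoinverse of $VQV^T$, and put $A^c:=-B$ and $\Delta:=\kappa\mu(e_1d^T+de_1^T)$. Then $\gamma=1$ and $\theta=\kappa\mu$.

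By first-order perturbation, the leading eigenvector of $A^c+\Delta$ is
$$y=v+VQV^T\Delta v+O(\mu^2)=v+\kappa\mu\,Qd+O(\mu^2).$$
For small $\mu$ we have $y_1>0>y_3$. As $\Delta_{13}>0$, it follows that $|y|^T\Delta|y|>y^T\Delta y$. Hence $\Lambda>\lambda_{\max}(A^c+\Delta)$ by (1). □

## 3 Exact computation

The failure of (2) does not yet make the problem hard. In the next theorem, $v$ may have zero entries.

**Theorem 3.1.** *Let $\gamma>0$ and $k:=\max\{|S|:\|v_S\|\le32\theta\}$. Then $\Lambda$ can be computed in time $2^k$ times a polynomial in the input size.*

Since $k\le(32\kappa)^2$, we obtain the following extension of case (c).

**Corollary 3.2.** *On every class with $\kappa=O(\sqrt{\log n})$, the value $\Lambda$ is computable in polynomial time.*

*Proof of Theorem 3.1.* If $\theta\ge1/32$, then $k=n$ and we use (1). So let $\theta<1/32$.

The largest eigenvalue of each $A_z$ is at least $-\theta$, and the others are at most $-1+\theta$. Let $y(z)$ be the leading unit eigenvector with $v^Ty(z)\ge0$. As in Lemma 1.1, $\|Py(z)\|\le\theta/(1-\theta)$. Define
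$$\Phi(y):=y-16\Delta|y|.$$

*The algorithm.* We search a tree of pairs $(U,z)$, where $U$ is the set of coordinates whose signs have been guessed. The root is $(\emptyset,e)$. At a node $(U,z)$, we record $\lambda_{\max}(A_z)$ and form
$$U':=U\cup\{i:\Phi(y(z))_i\le0\}.$$
If $U'=U$ or $|U'|>k$, the node is a leaf. Otherwise, its children are all $(U',z')$ such that $z'$ agrees with $z$ outside $U'\setminus U$. We output the largest recorded value.

By induction from the leaves, a node $(U,z)$ has at most $2^{k-|U|}$ leaves below it. The depth is at most $k$, so the time bound holds. It remains to show that $\Lambda$ is recorded.

*The effect of wrong signs.* Fix an optimal unit vector $x$ with $v^Tx\ge0$, and take $z^*$ from Lemma 1.1. Let $z$ differ from $z^*$ exactly on a set $T$, and put $y:=y(z)$.

Both $x$ and $y$ make an angle less than $\pi/4$ with $v$, so $x^Ty>0$. The eigenvalues of $\Lambda I-A_z$ on $y^\perp$ are at least $1-\theta$, and $\Lambda x=A_{z^*}x$. Hence
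$$\|x-y\|\le\sqrt2\,\|x-(x^Ty)y\|\le2\|(A_{z^*}-A_z)x\|.\tag{4}$$
The matrices $A_{z^*}$ and $A_z$ differ only at positions with exactly one index in $T$. Estimating the rows inside and outside $T$ separately gives
$$\|x-y\|\le4\big\|(\Delta|x|)_T\big\|+4\theta\|x_T\|.\tag{5}$$

*The branch of correct guesses.* Put $U_0:=\emptyset$. For every $j\ge0$, let $z^j$ equal $z^*$ on $U_j$ and $1$ elsewhere, and put
$$y^j:=y(z^j),\qquad d_j:=\|x-y^j\|,\qquad U_{j+1}:=U_j\cup\{i:\Phi(y^j)_i\le0\}.$$
By (4), $d_0\le4\theta$. The vector $z^{j+1}$ differs from $z^*$ on $T=\{i\notin U_{j+1}:x_i<0\}$. Each $i\in T$ satisfies
$$y^j_i>16(\Delta|y^j|)_i\ge0>x_i.\tag{6}$$
Thus $\|x_T\|\le d_j$ and $\|y^j_T\|\le d_j$, and
$$\big\|(\Delta|x|)_T\big\|\le\big\|(\Delta|y^j|)_T\big\|+\theta d_j\le(\tfrac1{16}+\theta)d_j.$$
Now (5) gives $d_{j+1}\le(\frac14+8\theta)d_j\le\frac12d_j$. In particular, $\sum_jd_j\le8\theta$.

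If $i\in U_j$, then $\Phi(y^l)_i\le0$ for some $l$, and so
$$v_i\le|v-\Phi(x)|_i+\sum_{l\ge0}|\Phi(x)-\Phi(y^l)|_i .$$
We have $\|v-\Phi(x)\|\le\sqrt2\theta+16\theta\le18\theta$. The map $\Phi$ is Lipschitz with constant $1+16\theta\le\frac32$. Therefore $\|v_{U_j}\|\le18\theta+12\theta$, and $|U_j|\le k$ for all $j$.

The algorithm thus follows this branch until $U_{j+1}=U_j$. At that point $z^{j+1}=z^j$, so $d_j=d_{j+1}\le d_j/2$ and $y^j=x$. Then (6) forces $T=\emptyset$. Hence $z^j=z^*$, and $\Lambda$ is recorded. □

## 4 Second-order approximation error

The first-order estimate $\lambda_{\max}(A^c)+|v|^T\Delta|v|$ has an error of order $\rho(\Delta)^2/\gamma$. This suggests the unit in which to measure errors for narrow intervals.

**Definition 4.1.** A number $\lambda^0$ approximates $\Lambda$ with *second-order error* $\varepsilon$ if $|\lambda^0-\Lambda|\le\varepsilon\rho(\Delta)^2/\gamma$.

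**Theorem 4.2.** *For $\gamma>0$ and $\theta\le1/2$, the value $\Lambda$ can be approximated in polynomial time with second-order error $\frac12-\frac1\pi+9\theta$.*

If $\kappa\le n^\alpha$ with $\alpha<1/2$, then $\theta\le n^{\alpha-1/2}\to0$. Handling small orders by (1), we thus attain every fixed error above $\frac12-\frac1\pi\approx0.1817$ on this class. The constant cannot be lowered.

**Theorem 4.3.** *Fix $\alpha>0$ and $\varepsilon<\frac12-\frac1\pi$. Unless $P=NP$, no polynomial time algorithm attains second-order error $\varepsilon$ on the class with $v=e/\sqrt n$ and $\kappa\le n^\alpha$.*

**Theorem 4.4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If SH holds and $\alpha>0$, then no polynomial time algorithm attains second-order error $\varepsilon_0$ on the class with $v=e/\sqrt n$ and $\kappa\le(\log n)^{1/2+\alpha}$.*

All three proofs rest on an expansion of $\Lambda$ that is uniform in $n$ and $v$. Put $a:=\Delta v$, so that $a\ge0$ and $\|a\|\le\theta$. Define
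$$\psi(w):=2a^T\big(|v+w|-v\big)-w^TBw,\qquad \Psi:=\max_{w\perp v}\psi(w).$$
For $w\perp v$ we have $\psi(w)\le2\theta\|w\|-\|w\|^2$, and $\psi(0)=0$. So the maximum is attained at a point with $\|w\|\le2\theta$.

**Lemma 4.5.** *If $\theta\le1/2$, then $|\Lambda-a^Tv-\Psi|\le8\theta^3$.*

*Proof.* For $w\perp v$ put $h:=|v+w|-v$, so that $\|h\|\le\|w\|$. By (1),
$$\Lambda(1+\|w\|^2)\ge a^Tv+\psi(w)+h^T\Delta h,$$
with equality if $v+w$ is optimal. Taking a maximizer of $\psi$ and using $\Lambda\le\theta$, we get $\Lambda\ge a^Tv+\Psi-8\theta^3$. By Lemma 1.1, there is an optimal $v+w$ with $\|w\|^2\le\theta^2/(1-\theta^2)$. It gives $\Lambda\le a^Tv+\Psi+2\theta^3$. □

*Proof of Theorem 4.2.* Let $c:=\sqrt{2/\pi}$, and let $G$ be a standard normal variable. We first show that
$$\mathbb E|t+c\sigma G|\ge\sqrt{t^2+\sigma^2}-(1-c^2)\sigma\qquad(t\in\mathbb R,\ \sigma\ge0).\tag{7}$$
By homogeneity, let $\sigma=1$. The even function $\phi(t):=\mathbb E|t+cG|-\sqrt{1+t^2}$ satisfies $\phi(0)=c^2-1$, $\phi'(0)=\phi'(\infty)=0$ and
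$$\phi''(t)=\exp(-\pi t^2/4)-(1+t^2)^{-3/2}.$$
The sign of $\phi''$ is that of $\frac32\ln(1+t^2)-\frac\pi4t^2$. This expression is concave in $t^2$, and on $(0,\infty)$ it is first positive and then negative. Hence $\phi'\ge0$ there, which proves (7).

Let $\Psi^*$ be the maximum of the concave function
$$f(w,W):=2\sum_ia_i\Big(\sqrt{v_i^2+2v_iw_i+W_{ii}}-v_i\Big)-\operatorname{tr}(BW)$$
subject to $W\succeq ww^T$, $Wv=0$ and $\operatorname{tr}W\le1$. In an orthonormal basis of $v^\perp$, the feasible set is a fixed convex body. The ellipsoid method therefore finds $\Psi^*$ within $\theta^3$ in polynomial time. Taking $W=ww^T$ for a maximizer $w$ of $\psi$ shows $\Psi\le\Psi^*$.

Conversely, let $(w,W)$ be feasible. Put $\Sigma:=W-ww^T$ and $\sigma_i:=\sqrt{\Sigma_{ii}}$, and let $\xi$ be Gaussian with mean $w$ and covariance $c^2\Sigma$. The constraints imply $w\perp v$ and $\Sigma v=0$, so $\xi\perp v$. Since $B\succeq P$,
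$$\mathbb E\,\xi^TB\xi=\operatorname{tr}(BW)-(1-c^2)\operatorname{tr}(B\Sigma)\le\operatorname{tr}(BW)-(1-c^2)\sum_i\sigma_i^2.$$
Together with (7) for $t=v_i+w_i$, this gives
$$\Psi\ge\mathbb E\psi(\xi)\ge f(w,W)-(1-c^2)\sum_i(2a_i\sigma_i-\sigma_i^2)\ge f(w,W)-(1-c^2)\|a\|^2 .$$
Thus $\Psi^*-(1-\frac2\pi)\theta^2\le\Psi\le\Psi^*$. By Lemma 4.5, the computed value of $a^Tv+\Psi^*-(\frac12-\frac1\pi)\theta^2$ has the required accuracy. □

For the lower bounds, we embed a problem with $m$ signs into an interval matrix with $\kappa=O(\sqrt m)$ and arbitrarily large order. For a matrix $C$ of order $m$, put
$$\operatorname{val}(C):=\frac1m\min_{z\in\{\pm1\}^m}z^TCz .$$

**Lemma 4.6.** *Let $C$ be rational and symmetric with $0\preceq C\prec I$. Let $K\ge2$ and $L\ge K^2$ be integers, and put $n:=m(1+L^2)$. In time polynomial in $n$ and the size of $C$, one can construct an interval matrix of order $n$ with $v=e/\sqrt n$, $\gamma=1$, $\theta=K/L$, $\kappa\le K\sqrt{2m}$ and*
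$$\big|\Lambda/\theta^2-1+\operatorname{val}(C)\big|\le17/K .$$

*Proof.* Put $v:=e/\sqrt n$. Let $S$ consist of the first $m$ indices and $T$ of the rest. Let $\hat C$ be $C$ padded with zeros to order $n$. Define
$$R:=P(I-\hat C)P,\qquad \Delta:=\frac{\theta}{mL}\big(e_Se_T^T+e_Te_S^T\big),$$
let $B$ be the pseudoinverse of $R$, and put $A^c:=-B$. These matrices are rational.

On $v^\perp$ we have $0\prec R\preceq I$, and $R$ fixes the vectors of $v^\perp$ supported on $T$. Hence $\gamma=1$. Also $\rho(\Delta)=\theta\le1/K$ and $\kappa=\theta\sqrt n\le K\sqrt{2m}$. For $a=\Delta v$, direct calculation gives
$$\|a\|=\theta,\qquad a^Tv\le\frac{2\theta^2}K,\qquad a_i^2=\frac{\theta^2L^2}{m(1+L^2)}\quad(i\in S).$$

Consider
$$\Psi_0:=\max_{w\perp v}\big(2a^T|w|-w^TBw\big)=\max_z\,(D_za)^TR(D_za).$$
Since $|w|-2v\le|v+w|-v\le|w|$, we have $|a^Tv+\Psi-\Psi_0|\le3a^Tv\le6\theta^2/K$.

Next, $\|PD_za-D_za\|\le a^Tv$. So replacing $R$ by $I-\hat C$ changes $\Psi_0$ by at most $2\theta\,a^Tv\le2\theta^2/K$. The resulting maximum equals
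$$\theta^2\Big(1-\frac{L^2}{1+L^2}\operatorname{val}(C)\Big),$$
which is within $\theta^2/K$ of $\theta^2(1-\operatorname{val}(C))$. Lemma 4.5 contributes a further error of at most $8\theta^2/K$. □

We use two known reductions. The first is the result of [13], in the form of [17, Theorem 3.1]. The second combines the quasi-linear PCP theorem [18] with the linear-size degree reduction of [19].

**Theorem 4.7.**

*(i) For each $\beta>\sqrt{2/\pi}$, a 3-CNF formula can be transformed in polynomial time into a rational symmetric matrix $Q$ of some order $m$, as follows. If the formula is satisfiable, then $Qz=z$ for some $z\in\{\pm1\}^m$. Otherwise, $\|Qy\|_1\le\beta\sqrt m\,\|y\|$ for all $y$.*

*(ii) There are constants $\delta>0$ and $q\in\mathbb N$ such that a CNF formula of length $N$ can be transformed in polynomial time into one with $M\le N(\log N)^{O(1)}$ clauses, as follows. Each clause has three distinct variables, and each variable occurs in at most $q$ clauses. Satisfiable formulae stay satisfiable. For unsatisfiable ones, every assignment falsifies at least $\delta M$ of the new clauses.*

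*Proof of Theorem 4.3.* Choose $\beta\in(\sqrt{2/\pi},1)$ and a rational $t\in(0,1)$ with $t(1-\beta^2)>2\varepsilon$. Take $Q$ from Theorem 4.7(i), let $\Pi$ be the orthogonal projector onto $\ker(Q-I)$, and put $C:=t(I-\Pi)$.

In the satisfiable case, $\operatorname{val}(C)=0$. Otherwise, every sign vector satisfies
$$\|\Pi z\|^2=z^T\Pi z\le\|\Pi z\|_1\le\beta\sqrt m\,\|\Pi z\|,$$
so $\operatorname{val}(C)\ge t(1-\beta^2)$.

Fix $K$ with $t(1-\beta^2)-34/K>2\varepsilon$. Apply Lemma 4.6 with $L$ polynomial in $m$ and so large that $n^\alpha\ge K\sqrt{2m}$. The values of $\Lambda$ in the two cases are separated by more than $2\varepsilon\theta^2$. An approximation with second-order error $\varepsilon$ thus decides satisfiability. □

Next, we encode the formula from Theorem 4.7(ii) by linear forms, with $+1$ meaning true. Suppose that clause $j$ has variables $x_{i_1},x_{i_2},x_{i_3}$ with signs $\sigma_1,\sigma_2,\sigma_3$. Introduce two variables $x_{i_4},x_{i_5}$ private to this clause and one variable $x_0$ common to all clauses, and put
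$$\ell_j(x):=\sigma_1x_{i_1}+\sigma_2x_{i_2}+\sigma_3x_{i_3}-x_{i_4}-x_{i_5}-x_0.\tag{8}$$
Let the variables other than $x_0$ take values $\pm1$. If the clause is true and $x_0=1$, the private variables can be chosen so that $\ell_j=0$. If it is false and $x_0\ge0$, then $\ell_j\le-1$.

*Proof of Theorem 4.4.* In (8), replace $x_0$ by the average of $M$ new variables. There are now $m\le6M$ variables. By the Cauchy–Schwarz inequality, $\sum_j\ell_j(x)^2\le6q\|x\|^2$. So the matrix $C$ of the form $\frac1{7q}\sum_j\ell_j^2$ satisfies $0\preceq C\prec I$.

In the satisfiable case, $\operatorname{val}(C)=0$. Otherwise $\operatorname{val}(C)\ge\delta/(42q)$, because we may negate a sign vector to make the average nonnegative.

Put $\varepsilon_0:=\delta/(126q)$ and fix $K>34/\varepsilon_0$. Apply Lemma 4.6 with $L\ge K^2$ the least power of two for which $(\log n)^{1/2+\alpha}\ge K\sqrt{2m}$. Then $n=2^{O(m^{1/(1+2\alpha)})}$, and second-order error $\varepsilon_0$ separates the two cases. Since $m\le N(\log N)^{O(1)}$, a polynomial time algorithm would contradict SH. □

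## 5 One negative entry

We turn to cases (a) and (b). One pair of negative entries and one additional diagonal of the radius are enough for hardness, even with a constant error. The normalization of Section 1 is not used here.

**Theorem 5.1.** *Consider the interval matrices such that*

- *$A^c$ is positive definite and all its entries are nonnegative, except for one symmetric pair;*
- *$\Delta$ is block diagonal with blocks of order at most 2.*

*There is a constant $\varepsilon_1>0$ such that, unless $P=NP$, no polynomial time algorithm approximates $\Lambda$ with mid+rad error $\varepsilon_1$ on this class.*

We pair each variable $x_i$ with a variable $x_i'$ meant to equal $-x_i$, as in Gremban's double cover [20]. Enforcing this relation directly would cost a negative entry for each $i$. Instead, we enforce it for $i=0$ only and let the interval entries pass it on.

*Proof.* We use the forms (8). The constants in $O(\cdot)$ depend only on $q$ and $\delta$. Put $d_i:=x_i+x_i'$.

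*Passing on the negation.* For each $i\ne0$, introduce variables $r_i,r_i',s_i,s_i'$ and put
$$\begin{aligned}g_i:={}&d_0^2+(r_i-x_0)^2+(r_i'-x_0')^2+(|x_i|-|r_i|)^2+(|x_i'|-|r_i'|)^2\\&+(s_i-x_i-x_0)^2+(s_i'-x_i'-x_0')^2+(|s_i|-|s_i'|)^2.\end{aligned}$$
If $g_i=0$, then $x_0'=-x_0$, $|x_i|=|x_i'|=|x_0|$ and $|x_i+x_0|=|x_i'-x_0|$. This forces $x_i'=-x_i$. So, in the variables $\xi_i:=(x_0,x_0',x_i,x_i',r_i,r_i',s_i,s_i')$, the zero set of $g_i$ consists of the two lines spanned by
$$p(z):=(1,-1,z,-z,1,-1,1+z,-1-z),\qquad z=\pm1.$$

Since $(|a|-|b|)^2=\min_\pm(a\pm b)^2$, the function $g_i$ is the minimum of eight fixed positive semidefinite forms. Their kernels lie in the two lines, so the distance of $\xi_i$ from these lines is $O(\sqrt{g_i})$. The first entry of $p(z)$ is 1, and hence for every $\xi_i$ there is a sign $z_i$ with
$$\|\xi_i-x_0\,p(z_i)\|=O(\sqrt{g_i}).\tag{9}$$
In particular, $d_i^2\le Kg_i$ for an absolute integer constant $K$. From $4|d_id_0|\le d_i^2/K+4Kd_0^2$ we get
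$$G_i:=2g_i-4d_id_0+4Kd_0^2\ \ge\ g_i .$$
The mixed terms of $2g_i$ with positive coefficients are $4x_ix_0$, $4x_i'x_0'$ and $4x_0x_0'$. The first two cancel in $G_i$.

*The clauses.* Let $J_j$ be the set of the five nonzero indices in $\ell_j$, and put
$$F_j:=\ell_j(x-x')^2-\Big(d_0+\sum_{i\in J_j}d_i\Big)^2+(6K+7)\sum_{i\in J_j}G_i .$$
In the difference of the two squares, each mixed term has coefficient $\pm2-2\le0$. So $x_0x_0'$ is the only mixed term of $F_j$ with a positive coefficient. The subtracted square is at most $6(K+1)\sum_{i\in J_j}g_i$, whence
$$F_j\ge\ell_j(x-x')^2+\sum_{i\in J_j}g_i .\tag{10}$$

*The interval matrix.* Let $y$ list all variables, with $x_0$ and $x_0'$ multiplied by $\lceil\sqrt M\rceil$. Write
$$F:=\sum_jF_j=y^THy-|y|^T\Delta|y|,$$
where $\Delta$ collects the products of two distinct absolute values. Then $H$ has exactly one pair of positive off-diagonal entries. The matrix $\Delta$ is nonnegative and supported on the disjoint pairs $\{x_i,r_i\}$, $\{x_i',r_i'\}$ and $\{s_i,s_i'\}$. With a suitable order of the variables, it has the required block form.

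Let $\eta_j$ list the 32 variables of $F_j$. Then
$$\tfrac14\|y\|^2\le\sum_j\|\eta_j\|^2\le q\|y\|^2.$$
As the coefficients of $F_j$ are bounded, $\rho(H)$ and $\rho(\Delta)$ are $O(1)$. Fix an integer constant $\beta>\rho(H)$ and put $A^c:=\beta I-H$. The resulting interval matrix belongs to the stated class, and $\Lambda=\beta-\min_{\|y\|=1}F$ by (1).

*The gap.* If the formula is satisfiable, choose signs $z$ with $z_0=1$ and $\ell_j(z)=0$ for all $j$. Setting $\xi_i:=p(z_i)$ gives $F=0$. As $F\ge0$, we have $\Lambda=\beta$.

Suppose that it is unsatisfiable. Given $y$, take the signs $z_i$ from (9) and put $z_0:=1$. By (9) and (10),
$$\|\eta_j\|^2=O(x_0^2+F_j),\qquad |2x_0\ell_j(z)|\le|\ell_j(x-x')|+O\big(\sqrt{F_j}\big)=O\big(\sqrt{F_j}\big).$$
At least $\delta M$ clauses have $\ell_j(z)\le-1$. Summing the squared second estimate over them gives $Mx_0^2=O(F)$. The first estimate then yields $\|y\|^2=O(F)$. Hence $\Lambda\le\beta-c$ for a constant $c>0$.

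Since $\rho(A^c)+\rho(\Delta)=O(1)$, a small enough constant mid+rad error separates the two cases. □

## 6 Conclusion

For narrow intervals, the closed formula and polynomial solvability end at different places. The formula is guaranteed up to $\kappa\approx2$ and no further. Exact polynomial computation continues up to order $\sqrt{\log n}$, and under SH it does not reach any higher power of the logarithm. For $\kappa\le n^\alpha$ with $0<\alpha<1/2$, the threshold for the second-order error is $1/2-1/\pi$, unless $P=NP$. The other two tractable cases do not extend to one pair of negative entries together with a tridiagonal radius, even for approximation with a small constant error.

We have not optimized the constants $32$, $\varepsilon_0$ and $\varepsilon_1$. It remains open whether the error $1/2-1/\pi$ itself is attainable, and whether this threshold already applies for $\kappa\le(\log n)^{1/2+\alpha}$.
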